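# On Gradient Descent for Learned Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learned sketch is obtained by running gradient descent on a non-convex loss over a set of training matrices. This works well in experiments, but to our knowledge no theorem compares the result with the best possible sketch. We prove such theorems for low rank approximation (LRA) and least squares regression. Our results are the following.

- For every distribution of rank-$k$ spiked matrices of condition number at most $\kappa$, each local minimum of the usual loss with $m^*+4k\kappa$ rows is at least as good as the global minimum with $m^*$ rows. The order $k\kappa$ is optimal. For regression, no number of extra rows depending only on $k$ and $m^*$ suffices.
- Multiplying the loss by a small power of a determinant removes this obstruction. With $O(k\log(n/\varepsilon)/\varepsilon)$ extra rows, every local minimum is within $1+\varepsilon$ of optimal, whatever the condition number. A variant finds a sketch with a nearly optimal worst-case guarantee and needs no assumption on the distribution.
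- For the values of a CountSketch, local minima are nearly optimal with no extra rows, provided the signal is spread over the buckets.

The bounds extend to approximate second-order stationary points, so perturbed gradient descent attains them in polynomial time from any initialization.

## 1 Introduction

A sketching algorithm replaces a matrix $A$ with $n$ rows by $SA$, where $S$ has $m\ll n$ rows. Classically $S$ is random; see [EW26] for sharp bounds. Indyk, Vakilian and Yuan [IVY19] proposed fitting $S$ to past inputs by gradient descent. Liu, Liu, Vakilian, Wan and Woodruff [LLV+20] carried this over to regression and clustering, and added a greedy stage that places the non-zero entries.

The analysis in [LLV+20] covers the greedy stage, which is shown to beat a random CountSketch by a constant factor on two distributions. It does not cover the gradient stage (their Algorithm 2). Their Theorems 3.2 and 5.2 take a good learned sketch as a hypothesis. This leaves a basic question: *when a good sketch exists, does training find one?*

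We show that it does once the sketch has a few spare rows, and we determine how many the usual loss needs. The number does not depend on $n$, on the size of the training set, or on the size of the competing sketch. The main observation is that the loss is a convex function of the projection onto the row space of $S$. If a better sketch exists, some exchange of directions improves the linear part of this function, and only curvature can block the exchange. The total curvature is bounded independently of $m$, so spare rows overcome it.

Our average-case results assume a noise floor, or a background shared by all matrices. The signal has an arbitrary distribution. Our worst-case result for dense sketches assumes nothing. We do not optimize the positions in a CountSketch.

**Related work on learned sketches.** For one-row sketches, [IVY19] give an approximation algorithm whose factor depends on the stable rank. Few-shot training methods appear in [IWW21], and further methods for choosing positions in [LLL+23]. The generalization bounds of [BIW22, SO23] relate training error to test error. They do not show how to make the training error small.

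**Related work on local optima.** Our losses are classical criteria from optimal design [Kie74], and convexity in a projection matrix is used in [BCP22]. The closest arguments to ours analyze discrete exchange algorithms for choosing experiments from a finite list [MSTX19, LZ22]. There too the determinant behaves better than the trace of the inverse. We work with infinitesimal moves, and with an average over arbitrarily many instances.

Averaging second-order conditions to bound local optima follows [MMMO17]. Known exact guarantees for overparameterized factorizations require a rank that grows with the number of constraints [BVB16], or strong convexity [Zha22]. Neither is needed here.

## 2 Preliminaries

**Definition 2.1 (Sketch classes).** A *dense sketch* is a matrix $S\in\mathbb R^{m\times n}$ of rank $m$, where $k\le m<n$. A *pattern* is a partition of $[n]$ into non-empty buckets $B_1,\dots,B_m$. A *CountSketch* with this pattern has as its $j$-th row a non-zero vector supported on $B_j$.

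**Notation.** We write $P$ for the orthogonal projection onto $\mathrm{rowsp}(S)$, and $\Pi_{SA}$ for the one onto $\mathrm{rowsp}(SA)$. The truncated SVD is $A_k=U_k\Sigma_kV_k^\top$. We keep the rows of $S$ orthonormal, which for a CountSketch just rescales each row. This has no effect on LRA. By the Gauss–Markov theorem it cannot increase the regression losses below.

**Definition 2.2 (Stationary sketch).** A *rotation* replaces a unit vector $s\in\mathrm{rowsp}(S)$ by $s\cos\theta+w\sin\theta$, where $w$ is a unit vector orthogonal to $\mathrm{rowsp}(S)$, and fixes the part of the row space orthogonal to $s$. For a CountSketch, $s$ must be a row and $w$ must be supported on its bucket. A sketch of finite loss is *$\gamma$-stationary* if, along every rotation, the loss at $\theta=0$ has first derivative in $[-\gamma,\gamma]$ and second derivative at least $-\gamma$.

Every local minimum in the trainable entries of $S$ is $0$-stationary. So is every point with zero gradient and positive semidefinite Hessian.

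**Instances.** We encode each input by a matrix $U\in\mathbb R^{n\times k}$ with $\|U\|_2\le1$.

- For LRA of $A\in\mathbb R^{n\times d}$ with $\sigma=\sigma_{k+1}(A)>0$, let $U=U_k(I-\sigma^2\Sigma_k^{-2})^{1/2}$. We call $\sigma_1/\sigma$ the *condition number*. We call $A$ *spiked* if the $n-k$ smallest eigenvalues of $AA^\top$ all equal $\sigma^2$.
- For regression with a design $A\in\mathbb R^{n\times k}$ of rank $k$, let $U$ be an orthonormal basis of its column space.

For $0\preceq Q\preceq I$, define
$$K(Q)=I-U^\top(I-Q)U .$$
Then $U^\top QU\preceq K(Q)\preceq I$. If the condition number is at most $\kappa$, then $K(Q)\succeq\kappa^{-2}I$. Regression corresponds to $\kappa=\infty$.

**Lemma 2.3 (Exact losses).** *Let $K=K(P)$ be invertible. For regression, let $\hat x=(SA)^+Sb$.*

1. *If $A$ is spiked, then*
$$\min_{\text{rank-}k\ X\in\mathrm{rowsp}(SA)}\|A-X\|_F^2=\|A-A_k\|_F^2+\sigma^2(\operatorname{tr}K^{-1}-k).$$
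2. *Let $A$ be arbitrary, and let $A'$ range over the matrices with the same $U_k,\Sigma_k$ and with $\sigma_{k+1}(A')\le\sigma$. The largest value of $\|A'-A'\Pi_{SA'}\|_2^2$ is $\sigma^2\|K^{-1}\|_2$.*
3. *If $b=Ax_0+e$, where $e$ has mean zero and covariance $\sigma^2I$, then*
$$\mathbf E\big[\|A\hat x-b\|_2^2-\min_x\|Ax-b\|_2^2\big]=\sigma^2(\operatorname{tr}K^{-1}-k).$$
4. *The largest value of $\|A\hat x-b\|_2^2/\min_x\|Ax-b\|_2^2$ over $b\notin\mathrm{col}(A)$ is $\|K^{-1}\|_2$.*

Accordingly, we define the *usual loss* and the *worst-case loss* by
$$F(P)=\mathbf E\operatorname{tr}K(P)^{-1},\qquad F_\infty(P)=\mathbf E\|K(P)^{-1}\|_2 .$$
Both are infinite if some $K(P)$ is singular. The expectation is over a finite training set with arbitrary weights, which absorb the factors $\sigma^2$. When $\kappa$ is finite, the proofs apply unchanged to any distribution.

## 3 Provable Training for Low Rank Approximation

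The spiked model of [LLV+20] has a fixed set of heavy rows, and its matrices are spiked in the limit $d\to\infty$. We allow spikes in any directions, varying arbitrarily from one matrix to the next.

**Learning-free sketch.** A Gaussian sketch has $\mathbf EP=(m/n)I$. Suppose the top $k$ singular values all equal $\kappa\sigma$. By convexity, its expected loss $F$ is at least $k/(\kappa^{-2}+m/n)$. The best sketch can have loss as low as $k$.

**Learned sketch.** Our first theorem applies to the unmodified LRA loss.

**Theorem 3.1 (Spare rows give global optimality).** *Consider spiked matrices of condition number at most $\kappa$. Let $S$ be a dense sketch with $m\ge m^*+4k\kappa$ rows that is $\gamma$-stationary for $F$. Then every sketch with $m^*$ rows, with projection $P^*$, satisfies*
$$F(P)\le F(P^*)+2\gamma m .$$
*Against sketches with the same number $m>4k\kappa$ of rows, $F(P)\le\frac{m}{m-4k\kappa}F(P^*)+2\gamma m$.*

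At a local minimum the first inequality has no slack. It therefore holds for the excess error over $\|A-A_k\|_F^2$ as well. The number of spare rows is optimal up to a constant.

**Theorem 3.2 (Lower bound).** *Let $2\le k\le m\le k\kappa/32$. There are an $n$ and a finite training set of spiked matrices of condition number $\kappa$ with the following property. Some dense $m$-row sketch is a strict local minimum of $F$ among row spaces, and some $k$-row sketch satisfies*
$$F(P)\ge\Big(\frac{k\kappa}{32m}\Big)^2F(P^*).$$
*For regression, the ratio $F(P)/F(P^*)$ can be made arbitrarily large for every $m\ge k\ge2$.*

The noise floor can be replaced by a shared background with any spectrum, such as a Zipfian one. Here we measure the error of the projection $A\Pi_{SA}$.

**Theorem 3.3 (Arbitrary background).** *Suppose there is a fixed $C_0\succ0$ such that each training matrix satisfies, for some $c_A>0$,*
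$$c_AC_0\preceq AA^\top\qquad\text{and}\qquad\operatorname{tr}\big((c_AC_0)^{-1}AA^\top\big)\le n+\tau .$$
*Then each local minimum of $\mathbf E\|A-A\Pi_{SA}\|_F^2$ over dense sketches with $m\ge m^*+4\tau$ rows is at least as good as every sketch with $m^*$ rows.*

Training does not need to know $C_0$.

## 4 Provable Training for Regression and Worst-Case Guarantees

In the example behind Theorem 3.2, $K$ has eigenvalues of very different sizes. A rotation that improves a large eigenvalue earns little, yet it disturbs the small ones. We correct this by rewarding relative progress on every eigenvalue.

**Volume-corrected loss.** For an integer $q\ge1$ and $0\le\eta\le1$, let
$$g_{q,\eta}(K)=(\operatorname{tr}K^{-q})^{1/q}(\det K)^{-\eta/k},\qquad F_{q,\eta}(P)=\mathbf E\,g_{q,\eta}(K(P)).$$
Thus $F=F_{1,0}$. Since $K\preceq I$, we have $F_{q,0}\le F_{q,\eta}$.

> **Algorithm 1** VOLUME-CORRECTED-TRAINING
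>
> **Require:** training matrices, $\varepsilon\in(0,1/4]$, $q\ge1$, a class of sketches
> 1. Compute $U$ for each training matrix.
> 2. Set $\eta\leftarrow\varepsilon/\ln(n/\varepsilon)$.
> 3. Run perturbed gradient descent on $F_{q,\eta}$ (see Section 6).
> 4. **return** the iterate of smallest loss.

**Theorem 4.1 (No dependence on conditioning).** *Consider any training set, with $\varepsilon$ and $\eta$ as in Algorithm 1. Let $S$ be a dense sketch with $m\ge m^*+12qk/\eta$ rows that is $\gamma$-stationary for $F_{q,\eta}$. Then every sketch with $m^*$ rows satisfies*
$$F_{q,0}(P)\le F_{q,\eta}(P)\le(1+3\varepsilon)F_{q,0}(P^*)+2\gamma m .$$
*In particular:*

1. **Average-case bound.** *With $q=1$, we get $F(P)\le(1+3\varepsilon)F(P^*)+2\gamma m$, using $O(k\log(n/\varepsilon)/\varepsilon)$ spare rows.*
2. **Worst-case bound.** *With $q=\lceil\ln(2k)/\varepsilon\rceil$, we get $F_\infty(P)\le(1+5\varepsilon)F_\infty(P^*)+2\gamma m$, using $O(k\log(2k)\log(n/\varepsilon)/\varepsilon^2)$ spare rows.*

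The second bound involves no noise model. For any collection of designs, the trained sketch has an approximation factor that is valid for all responses $b$ at once. On average over the designs, this factor is nearly the best possible with $m^*$ rows. The same holds for the spectral error of $A\Pi_{SA}$ under adversarial tails.

## 5 Provable Training of CountSketch Values

We now fix a pattern, which may be random or greedy, and train only the values. The competitor is the best CountSketch with that pattern. We write $U_B$ for the rows of $U$ indexed by $B$.

**Theorem 5.1 (Usual loss).** *Consider spiked matrices of condition number at most $\kappa$. Suppose $\|U_{B_j}\|_2^2\le\mu\le1/(4\kappa^2)$ for every instance and bucket. If a CountSketch is $\gamma$-stationary for $F$, then*
$$F(P)\le(1+8\mu\kappa^2)F(P^*)+2\gamma m$$
*for every CountSketch with the same pattern.*

Suppose there are $N$ instances and every row of every $U$ has squared norm at most $\ell$. By the matrix Chernoff bound [Tro12], a random pattern has $\mu=O(1/m+\ell\log(2Nm))$ with probability $0.99$. So for sufficiently incoherent spikes, $O(k+\kappa^2/\varepsilon)$ buckets make every local minimum $(1+\varepsilon)$-optimal.

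The next theorem allows $\kappa=\infty$, so it covers regression.

**Theorem 5.2 (Corrected loss).** *There is an absolute constant $c>0$ for which the following holds. Take $\varepsilon,\eta$ as in Algorithm 1, and let $\xi=c\varepsilon^2/q$ and $m\ge48qk/(\eta\varepsilon^2)$. Let $V\in\mathbb R^{n\times D}$ have orthonormal columns whose span contains the columns of every $U$. Suppose $\|mV_{B_j}^\top V_{B_j}-I\|_2\le\xi$ for all $j$. If a CountSketch is $\gamma$-stationary for $F_{q,\eta}$, then*
$$F_{q,0}(P)\le F_{q,\eta}(P)\le(1+O(\varepsilon))F_{q,0}(P^*)+2\gamma m/\xi$$
*for every CountSketch with the same pattern.*

By [Tro12], a random pattern meets the hypothesis with probability $0.99$ if the rows of $V$ have squared norm at most a small multiple of $\xi^2/(m\log(mD))$. The required number of buckets does not depend on $D$.

**Remark 5.3.** Some spreading assumption is necessary. Take $k=1$, $\nu=\kappa^{-2}<1/2$, and any number of buckets of size two. Let $U=(\sqrt\nu,\pm\sqrt{1-2\nu})$ be supported on a random bucket, with a random sign. Give every bucket the values $(1,0)$. The gradient vanishes by symmetry. The second derivative in each bucket is a positive multiple of $\nu-(1-2\nu)+2(1-2\nu)>0$. So this is a local minimum, of loss $\kappa^2/2$, whereas the values $(0,1)$ give loss $1/(1-\nu)$.

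## 6 Running Time and Sample Complexity

Row spaces of dense sketches form a Grassmannian, and normalized CountSketches form a product of spheres. On either manifold we run the perturbed Riemannian gradient descent of [CB19] and keep the best iterate.

**Theorem 6.1.** *Start from any sketch. The first two claims hold with probability $1-\delta$.*

1. *Suppose condition numbers are at most $\kappa$. Then $\mathrm{poly}(m,q,\kappa,1/\varepsilon,\log(n/\delta))$ gradient evaluations give the bounds of Theorems 3.1, 4.1, 5.1 and 5.2, with additive term at most $\varepsilon$.*
2. *For $N$ equally weighted instances of arbitrary conditioning, train on slightly shrunken matrices $U$. Then $\mathrm{poly}(n,N,q,1/\varepsilon,\log(1/\delta))$ evaluations give $F_{q,0}(P)\le(1+O(\varepsilon))F_{q,0}(P^*)$ in Theorems 4.1 and 5.2.*
3. *Draw $N=O(mk^3\kappa^8/\varepsilon^2)$ instances from a distribution with condition numbers at most $\kappa$. With probability $0.99$, the empirical and expected values of $F_{q,0}$ differ by at most $\varepsilon$ for all sketches with at most $m$ rows.*

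All these losses are at least $1$, so the additive errors are also relative errors. For bounded $\kappa$, the number of samples is independent of $n$.

## 7 Conclusions

We showed that gradient training of a sketch has global guarantees. On spiked matrices the usual loss needs $\Theta(k\kappa)$ spare rows in the worst case. A determinant correction removes the dependence on $\kappa$ and extends the guarantee to regression and to worst-case objectives. It remains open to treat positions and values jointly, and to handle the $\ell_p$, Huber and $k$-means objectives of [LLV+20].

## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Lemma 2.3.** Scale so that $\sigma=1$. For the first two parts, put
$$L=U\Sigma_k,\qquad C=I+LL^\top,\qquad Y=SL,\qquad J=I+Y^\top Y .$$
Then $I+L^\top L=\Sigma_k^2$ and $J=\Sigma_kK\Sigma_k$.

*Part 1.* Here $AA^\top=C$ and $C^2=C+L\Sigma_k^2L^\top$. The non-zero squared singular values of $A\Pi_{SA}$ are the eigenvalues of
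$$(SCS^\top)^{-1}SC^2S^\top=I+(I+YY^\top)^{-1}Y\Sigma_k^2Y^\top .$$
The second summand has rank at most $k$ and non-negative eigenvalues. Its trace is $\operatorname{tr}(\Sigma_k^2(I-J^{-1}))=\|A_k\|_F^2-\operatorname{tr}K^{-1}$. The optimal $X$ is $[A\Pi_{SA}]_k$. Its error is $\|A\|_F^2$ minus the sum of the top $k$ eigenvalues above, which gives the claim.

*Part 2.* Let $E=A'(I-\Pi_{SA'})A'^\top$. Then
$$x^\top Ex=\min_y\,(x-S^\top y)^\top A'A'^\top(x-S^\top y).$$
So $E$ is monotone in $A'A'^\top$, and the extremal case is $A'A'^\top=C$. In that case $E$ is the conditional covariance of $z+Lh$ given $S(z+Lh)$, for independent standard Gaussians $z,h$. That is,
$$E=(I-P)+(I-P)L(I+L^\top PL)^{-1}L^\top(I-P).\tag{A.1}$$
Since $L^\top(I-P)L=\Sigma_k^2-J$, we get
$$\|E\|_2=1+\lambda_{\max}\big(J^{-1}(\Sigma_k^2-J)\big)=\|K^{-1}\|_2 .$$

*Parts 3 and 4.* Here $K=U^\top PU$ and $A\hat x=UK^{-1}U^\top Pb$. The excess error is $\|Mb\|_2^2$, where $M=K^{-1}U^\top P-U^\top$. Both claims follow from $MU=0$ and $MM^\top=K^{-1}-I$. □

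### A.2 An Exchange Lemma

Consider a loss $\mathcal F=\mathbf Ef$, where each $f$ is convex on $\{0\preceq Q\preceq I\}$ and smooth near $P$. Suppose that for each instance there are $\Gamma,\Lambda\succeq0$ such that
$$\nabla f(P)=-\Gamma,\qquad D^2f(P)[X,X]\le2\beta\operatorname{tr}(\Gamma X\Lambda X)\tag{A.2}$$
for all symmetric $X$. Define
$$G=\mathbf E\,\Gamma,\qquad\Phi(R,T)=2\beta\,\mathbf E\big[\operatorname{tr}(\Gamma R)\operatorname{tr}(\Lambda T)+\operatorname{tr}(\Lambda R)\operatorname{tr}(\Gamma T)\big].$$
The form $\Phi$ is bilinear, and it is monotone on positive semidefinite arguments. Convexity gives
$$\mathcal F(P)\le\mathcal F(Q)+\operatorname{tr}(G(Q-P)).\tag{A.3}$$

**Lemma A.1.** *At a $\gamma$-stationary sketch, every rotation $(s,w)$ satisfies*
$$|s^\top Gw|\le\gamma/2,\qquad w^\top Gw\le s^\top Gs+\Phi(ss^\top,ww^\top)+\gamma/2 .$$

*Proof.* Along the rotation, $P'=sw^\top+ws^\top$ and $P''=2(ww^\top-ss^\top)$. The first derivative of $\mathcal F$ is $-2s^\top Gw$. The second is at most
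$$2(s^\top Gs-w^\top Gw)+2\beta\,\mathbf E\|\Gamma^{1/2}(sw^\top+ws^\top)\Lambda^{1/2}\|_F^2 .$$
Since $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$, the last term is at most $2\Phi(ss^\top,ww^\top)$. □

**Lemma A.2 (Exchange).** *Let a dense sketch with $m$ rows be $\gamma$-stationary for $\mathcal F$. Suppose that*
$$\Phi(R,T)\le r\max\{\operatorname{tr}(GR),\operatorname{tr}(GT)\}\tag{A.4}$$
*whenever $0\preceq R\preceq P$ and $0\preceq T\preceq I-P$. Then $\mathcal F(P)\le\mathcal F(Q)+2\gamma m$ for every $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le m-r$.*

*Proof.* Put
$$R=P(I-Q)P,\qquad T=(I-P)Q(I-P),\qquad a=\operatorname{tr}(GT),\qquad b=\operatorname{tr}(GR).$$
Then $\operatorname{tr}R-\operatorname{tr}T=m-\operatorname{tr}Q\ge r$.

Apply Lemma A.1 to each pair of eigenvectors of $R$ and $T$ with non-zero eigenvalues. Summing with the products of the eigenvalues as weights gives
$$a\operatorname{tr}R\le b\operatorname{tr}T+\Phi(R,T)+\tfrac\gamma2\operatorname{tr}R\operatorname{tr}T .$$
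If $a>b$, then $\operatorname{tr}T>0$, and (A.4) yields
$$a(\operatorname{tr}T+r)\le b\operatorname{tr}T+ra+\tfrac{\gamma m}2\operatorname{tr}T .$$
So in all cases $a-b\le\gamma m/2$.

Lemma A.1 also gives $\|(I-P)GP\|_2\le\gamma/2$. Therefore
$$\operatorname{tr}(G(Q-P))=a-b+2\operatorname{tr}\big((I-P)GPQ\big)\le\tfrac{\gamma m}2+\gamma\operatorname{tr}Q\le2\gamma m .$$
Now apply (A.3). □

For $\alpha\ge1$ we have $K(Q/\alpha)\succeq K(Q)/\alpha$. Hence
$$F_{q,\eta}(Q/\alpha)\le\alpha^{1+\eta}F_{q,\eta}(Q).\tag{A.5}$$

### A.3 Missing Proofs in Section 3

**Proof of Theorem 3.1.** The function $f(Q)=\operatorname{tr}K(Q)^{-1}$ is convex. It satisfies (A.2) with equality for
$$\beta=1,\qquad\Gamma=UK^{-2}U^\top,\qquad\Lambda=UK^{-1}U^\top .$$
Let $0\preceq R\preceq P$ and $0\preceq T\preceq I$. Since $U^\top RU\preceq K$,
$$\operatorname{tr}(\Lambda R)\le k,\qquad\operatorname{tr}(\Gamma R)\le\operatorname{tr}K^{-1}\le k\kappa^2 .$$
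Put $Z=U^\top TU\preceq I$. By Cauchy–Schwarz,
$$\operatorname{tr}(\Lambda T)^2\le\operatorname{tr}(Z)\operatorname{tr}(K^{-2}Z)\le k\operatorname{tr}(\Gamma T).$$
It follows that
$$\operatorname{tr}(\Gamma R)\operatorname{tr}(\Lambda T)\le k\kappa\sqrt{\operatorname{tr}(\Gamma R)\operatorname{tr}(\Gamma T)}\le\tfrac{k\kappa}2\big(\operatorname{tr}(\Gamma R)+\operatorname{tr}(\Gamma T)\big).$$
Taking expectations gives (A.4) with $r=2k\kappa+2k\le4k\kappa$.

For the first claim, apply Lemma A.2 with $Q=P^*$. For the second, take $Q=(1-4k\kappa/m)P^*$ and use (A.5). □

**Proof of Theorem 3.2.** Set
$$\nu=\kappa^{-2},\quad x=\frac{16\nu m}k,\quad h=\frac{\nu^2}{x^2}=\Big(\frac k{16m}\Big)^2,\quad k_1=\lceil k/2\rceil,\quad k_2=\lfloor k/2\rfloor .$$
The hypotheses give $\kappa\ge32$, $\nu\le x\le1/2$ and $k_1\le2k_2$. The following diagonal matrices are therefore non-negative:
$$D_1=\operatorname{diag}\big(\nu I_{k_1},(x-\nu)I_{k_2}\big),\quad D_2=\operatorname{diag}\big(hI_{k_1},\tfrac12I_{k_2}\big),\quad D_3=(1-\nu)I-D_1-D_2 .$$

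Split the coordinates into three blocks of sizes $m$, $k$ and $n_3$, with $n_3$ large. Let the $i$-th block of $U$ be $O_iD_i^{1/2}$, where $O_i$ consists of the first $k$ columns of a uniformly random signed permutation matrix. The $O_i$ are independent. Since $U^\top U=(1-\nu)I$, this $U$ encodes the spiked matrix $A=(I+\kappa^2UU^\top)^{1/2}$, which has condition number $\kappa$.

Let $P$ project onto the first block and $P^*$ onto the second. For every instance,
$$K:=K(P)=\operatorname{diag}(2\nu I_{k_1},xI_{k_2}),\qquad K(P^*)\succeq hI .$$
So $F(P)\ge k\kappa^2/4$ and $F(P^*)\le k/h$. This gives the stated ratio.

It remains to show that $P$ is a strict local minimum. A tangent direction is a map $\Delta$ from the first block to the other two, with parts $\Delta_2,\Delta_3$. The corresponding geodesic is
$$P+\theta(\Delta+\Delta^\top)+\theta^2(\Delta\Delta^\top-\Delta^\top\Delta)+O(\theta^3).$$
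Put $B=U^\top\Delta^\top U$ and $X=B+B^\top$. Since $\mathbf EX=0$, the first derivative of $F$ vanishes. The coefficient of $\theta^2$ in $F$ is
$$\mathbf E\operatorname{tr}\big(K^{-2}U^\top(\Delta^\top\Delta-\Delta\Delta^\top)U\big)+\sum_{a,b}\frac{\mathbf EX_{ab}^2}{K_{aa}^2K_{bb}} .$$
The columns of each $O_i$ are isotropic and mutually uncorrelated. Hence $\mathbf EB_{ab}B_{ba}=0$ for $a\ne b$, and for all $a,b$,
$$\mathbf EX_{ab}^2\ge\mathbf EB_{ab}^2\ge\frac{(D_1)_{aa}(D_2)_{bb}}{mk}\|\Delta_2\|_F^2 .$$
With $t=\operatorname{tr}(K^{-2}D_1)/m$, the coefficient is therefore at least
$$t\|\Delta\|_F^2-\frac{\operatorname{tr}(K^{-2}D_3)}{n_3}\|\Delta_3\|_F^2+\frac{t\operatorname{tr}(K^{-1}D_2)-\operatorname{tr}(K^{-2}D_2)}k\|\Delta_2\|_F^2 .$$
We have $t\ge k/(8\nu m)=2/x$. Thus
$$t\operatorname{tr}(K^{-1}D_2)\ge\frac{k_2}{x^2}\ge\frac{k_1}{4x^2}+\frac{k_2}{2x^2}=\operatorname{tr}(K^{-2}D_2).$$
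So the Hessian is positive definite once $n_3$ is large enough.

For regression, add $\nu I$ to $D_1$ and keep $D_2,D_3$. Then $U^\top U=I$, the matrix $K(P)$ is unchanged, $K(P^*)\succeq hI$, and $t$ only increases. The same argument applies, and $\kappa$ is now a free parameter. □

**Proof of Theorem 3.3.** Write $AA^\top=c_AC_0^{1/2}(I+LL^\top)C_0^{1/2}$, where $\|L\|_F^2\le\tau$. Here $L$ may have any rank. The substitution $S\mapsto SC_0^{1/2}$ preserves local minima, so let $P$ be the projection onto $\mathrm{rowsp}(SC_0^{1/2})$.

Put $W=c_AC_0$ and $\Lambda(Q)=L(I+L^\top QL)^{-1}L^\top$. By (A.1), the loss on $A$ is $f(P)$, where
$$f(Q)=\operatorname{tr}\Big(W\big[(I-Q)+(I-Q)\Lambda(Q)(I-Q)\big]\Big).$$
Let $M=I+(I-Q)\Lambda$ and $\Gamma=M^\top WM$. In direction $X$, the derivatives of $\Lambda$ and $M$ are $-\Lambda X\Lambda$ and $-MX\Lambda$. Hence
$$Df[X]=-\operatorname{tr}(\Gamma X),\qquad D^2f[X,X]=2\operatorname{tr}(\Gamma X\Lambda X)\ge0 .$$
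So $f$ is convex, and (A.2) holds with $\beta=1$. Since $\operatorname{tr}\Lambda\le\tau$, condition (A.4) holds with $r=4\tau$. Apply Lemma A.2 with $\gamma=0$. □

### A.4 Missing Proofs in Section 4

**Lemma A.3.** *Let $0<\eta\le1$. The function $f(Q)=g_{q,\eta}(K(Q))$ is convex, and satisfies (A.2) with $\beta=2q$ and $\Lambda=UK^{-1}U^\top$. For all $0\preceq R\preceq P$ and $T\succeq0$,*
$$\Phi(R,T)\le\frac{12qk}\eta\operatorname{tr}(GT).$$

*Proof.* Write $g=g_{q,\eta}$ and $\varphi=\ln g$. In terms of the eigenvalues $x_a$ of $K$,
$$\varphi=\frac1q\ln\sum_ae^{-q\ln x_a}-\frac\eta k\sum_a\ln x_a .$$
This is symmetric and convex in the $x_a$. Such a function is convex in $K$ [Dav57], and so $g$ is convex too. The gradient is $\nabla\varphi=-H$, where
$$H=\frac{K^{-q-1}}{\operatorname{tr}K^{-q}}+\frac\eta kK^{-1},\qquad\operatorname{tr}(HK)=1+\eta\le2 .$$
Thus $\Gamma=g\,UHU^\top$.

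In an eigenbasis of $K$, the weighted AM–GM inequality gives
$$D^2(\operatorname{tr}K^{-q})[X,X]=q\sum_{a,b}X_{ab}^2\sum_{i=1}^{q+1}x_a^{-i}x_b^{-(q+2-i)}\le q(q+1)\operatorname{tr}(K^{-q-1}XK^{-1}X).$$
Also $D^2(-\ln\det K)[X,X]=\operatorname{tr}(K^{-1}XK^{-1}X)$. Hence
$$D^2\varphi[X,X]\le(q+1)\operatorname{tr}(HXK^{-1}X).$$
By Cauchy–Schwarz, $(D\varphi[X])^2\le\operatorname{tr}(HK)\operatorname{tr}(HXK^{-1}X)$. Therefore
$$D^2g[X,X]=g\big(D^2\varphi[X,X]+(D\varphi[X])^2\big)\le4q\,g\operatorname{tr}(HXK^{-1}X).$$
Composing with the affine map $Q\mapsto K(Q)$ gives (A.2).

Finally, $U^\top RU\preceq K$ gives $\operatorname{tr}(\Gamma R)\le2g$ and $\operatorname{tr}(\Lambda R)\le k$. The determinant term gives $g\Lambda\preceq(k/\eta)\Gamma$. So $\Phi(R,T)\le4q(2k/\eta+k)\operatorname{tr}(GT)$. □

**Proof of Theorem 4.1.** Let
$$Q^*=(1-\varepsilon)P^*+\varepsilon I/n .$$
Then $0\preceq Q^*\preceq I$ and $\operatorname{tr}Q^*\le m^*$. Moreover, $K(Q^*)\succeq(1-\varepsilon)K(P^*)+(\varepsilon/n)I$. Since $(n/\varepsilon)^\eta=e^\varepsilon$,
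$$F_{q,\eta}(Q^*)\le e^\varepsilon\min\Big\{\frac{F_{q,0}(P^*)}{1-\varepsilon},\ \frac{kn}\varepsilon\Big\}.\tag{A.6}$$
Lemmas A.2 and A.3 give $F_{q,\eta}(P)\le F_{q,\eta}(Q^*)+2\gamma m$. The main claim follows because $e^\varepsilon/(1-\varepsilon)\le1+3\varepsilon$.

For the worst-case bound, use $F_\infty\le F_{q,0}\le k^{1/q}F_\infty\le e^\varepsilon F_\infty$ and $e^{2\varepsilon}/(1-\varepsilon)\le1+5\varepsilon$. □

### A.5 Missing Proofs in Section 5

Let $s_j$ be the normalized rows. Let $G_j$ be the principal block of $G$ on $B_j$, and put $\lambda_j=s_j^\top G_js_j$. Then $\operatorname{tr}(GP)=\sum_j\lambda_j$, and Lemma A.1 gives
$$\|G_js_j-\lambda_js_j\|_2\le\gamma/2 .\tag{A.7}$$
Both $P^*$ and $Q^*$ are block diagonal, with blocks of trace at most $1$. So $\operatorname{tr}(GP^*)$ and $\operatorname{tr}(GQ^*)$ are at most $\sum_j\|G_j\|_2$.

**Proof of Theorem 5.1.** Every unit vector $v$ supported on one bucket has $v^\top\Lambda v\le\mu\kappa^2$. So for each rotation $(s_j,w)$, Lemma A.1 gives
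$$w^\top Gw\le\lambda_j+2\mu\kappa^2(\lambda_j+w^\top Gw)+\gamma/2 .$$
With $\alpha=1+8\mu\kappa^2$, this implies $w^\top Gw\le\alpha\lambda_j+\gamma$. Together with (A.7), we get $\|G_j\|_2\le\alpha\lambda_j+2\gamma$. Hence $\operatorname{tr}(G(P^*/\alpha-P))\le2\gamma m$. Apply (A.3) and (A.5). □

**Proof of Theorem 5.2.** Write $G=V\bar GV^\top$, and let $x$ be a top unit eigenvector of $\bar G$, with eigenvalue $m\lambda$. Put $T_j=\sqrt m\,V_{B_j}$. Then $G_j=T_j\bar GT_j^\top/m$, so
$$\operatorname{tr}(GQ^*)\le(1+\xi)m\lambda .$$
If $\xi\lambda\le\gamma$, the theorem follows from (A.3) and (A.6). So assume $\gamma<\xi\lambda$. Call bucket $j$ *bad* if $\lambda_j\le(1-\varepsilon)\lambda$. We show that at most $\varepsilon m$ buckets are bad.

Let $w_j=T_j(T_j^\top T_j)^{-1}x$, viewed as a vector supported on $B_j$. It satisfies
$$V^\top w_j=x/\sqrt m,\qquad w_j^\top G_jw_j=\lambda,\qquad\|w_j\|_2^2\le\frac1{1-\xi},\qquad\|G_jw_j-\lambda w_j\|_2\le2\xi\lambda .$$

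Fix a bad bucket and put $a=s_j^\top w_j$. Evaluate $s_j^\top G_jw_j$ once by the last inequality and once by (A.7). This gives $(\lambda-\lambda_j)|a|\le3\xi\lambda$, so $|a|\le3\xi/\varepsilon$.

The vector $w=w_j-as_j$ is orthogonal to $s_j$. By (A.7),
$$w^\top(G_j-\lambda_jI)w\ge\lambda-\lambda_j\|w_j\|_2^2-O(\gamma)\ge(\varepsilon-O(\xi))\lambda .$$
By Lemma A.1, the left side is at most $\Phi(s_js_j^\top,ww^\top)+O(\xi\lambda)$.

Next, $ww^\top\preceq2w_jw_j^\top+2a^2s_js_j^\top$. Since $s_j^\top\Lambda s_j\le1$, we also have $\Phi(s_js_j^\top,s_js_j^\top)\le8q\lambda_j$. Therefore
$$2\Phi(s_js_j^\top,w_jw_j^\top)\ge\big(\varepsilon-O(\xi)-O(q\xi^2/\varepsilon^2)\big)\lambda\ge\varepsilon\lambda/2,$$
provided $c$ is small enough.

The ranges of $\Gamma$ and $\Lambda$ lie in $\mathrm{col}(V)$. So in the last display we may replace $w_j$ by $\bar w=Vx/\sqrt m$, which does not depend on $j$. Sum over the bad buckets and apply Lemma A.3:
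$$\#\{\text{bad buckets}\}\cdot\frac{\varepsilon\lambda}4\le\Phi(P,\bar w\bar w^\top)\le\frac{12qk}\eta\lambda .$$
By the assumption on $m$, at most $\varepsilon m$ buckets are bad.

It follows that $\operatorname{tr}(GP)\ge(1-\varepsilon)^2m\lambda$. So $\operatorname{tr}(GQ^*)\le\alpha\operatorname{tr}(GP)$ with $\alpha=(1+\xi)/(1-\varepsilon)^2$. Apply (A.3) to $Q^*/\alpha$, and then use (A.5) and (A.6). □

### A.6 Missing Proofs in Section 6

We use the main result of [CB19] in the following form. Let $\mathcal F$ be a smooth function with values in $[0,B]$ on a compact Riemannian manifold of dimension $p$. Suppose its pullbacks under the exponential map have second and third derivatives bounded by $B$ on tangent unit balls. Then, with probability $1-\delta$, perturbed Riemannian gradient descent visits a point with gradient norm at most $\gamma$ and Hessian $\succeq-\gamma I$. It does so within $\mathrm{poly}(B,1/\gamma,\log(p/\delta))$ gradient evaluations.

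**Proof of Theorem 6.1.** *Part 1.* On both manifolds the exponential map acts as $P\mapsto e^{\Omega}Pe^{-\Omega}$. Here $\Omega=\Delta-\Delta^\top$ for a tangent vector $\Delta$, which has norm $\|\Delta\|_F$. The first three derivatives of this map are $O(1)$ in operator norm.

On $\kappa^{-2}I\preceq K\preceq I$, the function $g_{q,\eta}$ is at most $k\kappa^4$. The first three derivatives of its logarithm are $\mathrm{poly}(k,q,\kappa)$. So we may take $B=\mathrm{poly}(k,q,\kappa)$.

Rotations are unit-speed geodesics, so the visited point is $\gamma$-stationary. Choose $\gamma=c\varepsilon^3/(2qm)$. The best iterate has training loss no larger than that point.

*Part 2.* Replace each $U$ by $\sqrt{1-\nu}\,U$. This replaces $K$ by $K'=\nu I+(1-\nu)K$, so Part 1 applies with $\kappa=\nu^{-1/2}$. Since $K'\succeq K$, the competitor's loss does not increase.

The proofs above compare with $Q^*$. So by (A.6) the output has average loss $O(kn/\varepsilon)$, and every instance has $\|K'^{-1}\|_2=O(Nkn/\varepsilon)$. Take $\nu$ to be a small multiple of $\varepsilon^2/(Nkn)$. Then $K\succeq K'-\nu I\succeq(1-\varepsilon)K'$ on every instance, which proves the claim.

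*Part 3.* On $K\succeq\kappa^{-2}I$, the function $g_{q,0}$ is $\sqrt k\kappa^4$-Lipschitz in Frobenius norm and is at most $k\kappa^2$. The vector contraction inequality [Mau16] removes $L$-Lipschitz functions from a Rademacher average at a cost of $\sqrt2L$, with one independent sign for each coordinate of their arguments.

Let $\Xi_i$ be independent $k\times k$ sign matrices. Since $\|P\|_F\le\sqrt m$, the Rademacher complexity is at most
$$\frac{\sqrt{2k}\,\kappa^4}N\,\mathbf E\sup_P\Big\langle P,\sum_{i=1}^NU_i\Xi_iU_i^\top\Big\rangle\le\frac{\sqrt{2k}\,\kappa^4}N\cdot\sqrt m\cdot k\sqrt N .$$
Symmetrization and the bounded differences inequality complete the proof. □
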